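\documentclass[a4paper,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newcommand{\inner}[2]{( #1 , #2 )}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator*{\argmin}{arg\,min}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[A short proof of sub-linear convergence of SPI]{A short proof of sub-linear
convergence for the stochastic proximal iteration in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Eisenmann, Stillfjord and Williamson proved that the stochastic proximal iteration
with step sizes $\eta/k$ has mean-square error at most $C/k$ in any Hilbert space,
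if the sampled functions have a convexity modulus with mean $\mu>0$ and
$\eta>1/\mu$. We derive their theorem from one completed square and one induction.
No a priori bounds, contraction estimates for resolvents or estimates of products
are needed. The same argument covers every $\eta>1/(2\mu)$, which is the largest
possible range, and gives an explicit constant that does not involve the Lipschitz
constants of the gradients.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space and let $f(\cdot,\xi)$ be a random convex function
on $H$. This note concerns the approximation of
\begin{equation*}
  w^* = \argmin_{w\in H} F(w), \qquad F(w)=\E[f(w,\xi)],
\end{equation*}
by the \emph{stochastic proximal iteration} (SPI)
\begin{equation}\label{eq:scheme}
  w^{k+1} = w^k-\alpha_k\nabla f(w^{k+1},\xi^k), \qquad w^1=w_1\in H,
\end{equation}
where the samples $\xi^k$ are independent and $\alpha_k=\eta/k$. The convexity
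modulus $\mu_\xi$ of $f(\cdot,\xi)$ may vanish for some samples. Only its mean
$\mu$ has to be positive.

In this setting, Eisenmann, Stillfjord \& Williamson~\cite[Theorem~2.1]{ESW} showed
that
\begin{equation*}
  \E\big[\|w^k-w^*\|^2\big]\le \frac{C}{k}
\end{equation*}
whenever $\eta>1/\mu$. Their proof builds on Ryu \& Boyd~\cite{RB} and rests on ten
lemmas. It bounds higher moments of the iterates, compares the resolvent of
$\nabla f$ with that of a quadratic model by means of operator inequalities,
controls the cross terms through local Lipschitz continuity, and finally estimates
sums of products of contraction factors.

Shorter arguments are known for related statements. If all samples are strongly
convex with a common modulus, the resolvent has a deterministic contraction factor
which can be moved outside the expectation. This gives the brief analyses for
constant step sizes in Khaled \& Jin~\cite{KJ} and Richt\'arik, Sadiev \&
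Demidovich~\cite{RSD}. It does not apply here, since $\mu_{\xi^k}$ has no positive
lower bound and is correlated with the gradient noise and with $w^{k+1}$. For a
random modulus, Bianchi~\cite[Theorem~4]{Bianchi} proved norm convergence without a
rate. Pischke~\cite{Pischke} made this result quantitative, with fast rates under
an additional second moment bound on the Yosida approximations.

The closest earlier work, and the simplest route to a $1/k$ rate with a random
modulus that we know of, is Asi \& Duchi~\cite[Lemma~5.1 and Proposition~5]{AD}.
They work in $\R^d$, and already need neither smoothness nor more than two moments
of the gradient at $w^*$. Their one-step bound is phrased in terms of an auxiliary
convexity constant that changes with the step size. It is iterated into a sum of
products, from which the rate is then extracted for sufficiently large $\eta$.

Our aim is a proof that needs neither the auxiliary constants nor the products. We
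start from the usual stability estimate for SPI, found
in~\cite[Proposition~1]{Bianchi}, \cite[Theorem~1]{AD} and~\cite[Lemma~3.2]{ESW},
and make two changes. First, we keep the strong convexity term and absorb it into
the same square as the noise. This removes both correlations at once. Second, we
keep only a fraction of that term, which tends to one as $k$ grows. The error then
obeys, from the very first step, the recursion familiar from the stochastic
gradient method with shifted step sizes $\eta/(k+k_0)$. The standard induction for
that method, as in Bottou, Curtis \& Nocedal~\cite[Theorem~4.7]{BCN}, finishes the
proof. The shift appears only in our analysis, and the scheme is unchanged.

Section~\ref{sec:assumptions} contains the setting and the theorem.
Section~\ref{sec:prelim} verifies that the problem is well posed and proves the
one-step inequality, and Section~\ref{sec:proof} carries out the induction. An
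example in Section~\ref{sec:example} shows that the range of $\eta$ cannot be
enlarged, and Section~\ref{sec:conclusions} concludes.

\section{Assumptions and main theorem}\label{sec:assumptions}

We write $\inner{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of
$H$, and identify $H$ with its dual. Thus our $\nabla f$ is the $\iota\nabla f$
of~\cite{ESW}. Let $\{\xi^k\}_{k\in\N}$, $\N=\{1,2,\dots\}$, be jointly independent
random variables on a complete probability space. Each of them is required to
satisfy the following hypothesis, which is \cite[Assumption~1]{ESW}, with the same
$F$ and the same constants. Independent copies of one random variable $\xi$ are the
standard case.

\begin{assumption}\label{ass:f}
  Almost surely, $f(\cdot,\xi)\colon H\to(-\infty,\infty]$ is proper, convex and
  lower semi-continuous. Moreover:
  \begin{enumerate}[label=(\roman*)]
    \item\label{it:F} $F=\E[f(\cdot,\xi)]$ is proper and lower semi-continuous. Its
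    minimizer is denoted by $w^*$.
    \item\label{it:D} Almost surely, $f(\cdot,\xi)$ has a G\^ateaux gradient, whose
    domain $\D\neq\emptyset$ does not depend on $\xi$.
    \item\label{it:moment} For some $m\in\N$, the number
    $\sigma=\big(\E\big[\|\nabla f(w^*,\xi)\|^{2^m}\big]\big)^{2^{-m}}$ is finite.
    \item\label{it:lip} For a polynomial $P$ of degree $2^m-2$ and every $R>0$,
    almost surely
    \begin{equation*}
      \|\nabla f(u,\xi)-\nabla f(v,\xi)\|\le P(R)\|u-v\|
    \end{equation*}
    for all $u,v\in\D$ of norm at most $R$.
    \item\label{it:mono} There are a random bounded symmetric operator $M_\xi$ and
    a random number $\mu_\xi\ge0$, with $\E[\mu_\xi]=\mu>0$ and
    $\E[\mu_\xi^2]=\nu^2<\infty$, such that almost surely, for all $u,v\in\D$,
    \begin{equation*}
      \inner{\nabla f(u,\xi)-\nabla f(v,\xi)}{u-v}
      \ge\inner{M_\xi(u-v)}{u-v}\ge\mu_\xi\|u-v\|^2 .
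    \end{equation*}
  \end{enumerate}
\end{assumption}

As in~\cite[Section~2 and Lemma~3.1]{ESW}, condition~\ref{it:D} is understood to
mean that the subdifferential of $f(\cdot,\xi)$ is the single-valued operator
$\nabla f(\cdot,\xi)$ with domain $\D$. It is also implicit in the assumption that
$w^*\in\D$, and that $\mu_\xi$, $M_\xi u$, $f(u,\xi)$ and $\nabla f(u,\xi)$ are
(strongly) measurable functions of $\xi$ for fixed $u$.

\begin{theorem}\label{thm:main}
  Suppose that Assumption~\ref{ass:f} holds and that $\alpha_k=\eta/k$ with
  $\eta>\frac{1}{2\mu}$. Set
  \begin{equation*}
    \delta=\mu\eta-\frac12,\qquad N=\frac{8\nu^2\eta^2}{\delta},\qquad
    C=N\|w_1-w^*\|^2+\frac{2\eta^2\sigma^2N^2}{\delta}.
  \end{equation*}
  Then the iterates of~\eqref{eq:scheme} satisfy
  \begin{equation*}
    \E\big[\|w^k-w^*\|^2\big]\le\frac{C}{N+k-1}\le\frac{C}{k}
    \qquad\text{for all } k\in\N.
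  \end{equation*}
\end{theorem}

The case $\eta>1/\mu$ gives \cite[Theorem~2.1]{ESW}, including the dependence of
$C$ on the data stated there. The expectation $\E_{k-1}$ in that theorem agrees
with $\E$, because $w^k$ is a function of $\xi^1,\dots,\xi^{k-1}$.

\section{Preliminaries}\label{sec:prelim}

We use two textbook facts about a proper, convex and lower semi-continuous function
$\varphi$ on $H$, see~\cite[Chapters~12 and~16]{BC}. For all $u\in H$ and
$\alpha>0$ there is exactly one $v$ with $u-v\in\alpha\,\partial\varphi(v)$, and
the graph of $\partial\varphi$ is closed in $H\times H$.

The first two lemmas are routine. They say that the scheme makes sense and that the
noise at $w^*$ is centered. Such facts are often taken as part of the setting, and
we prove them only to be self-contained.

\begin{lemma}\label{lem:wellposed}
  Under Assumption~\ref{ass:f}, we have $\D=H$, and \eqref{eq:scheme} almost surely
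  determines $w^{k+1}$ uniquely as a measurable function of $\xi^1,\dots,\xi^k$.
\end{lemma}

\begin{proof}
  For $u\in H$ and $\alpha>0$, let $v_\alpha\in\D$ be the unique solution of
  $v_\alpha+\alpha\nabla f(v_\alpha,\xi)=u$. Testing with $v_\alpha-w^*$ and using
  monotonicity gives $\|v_\alpha-w^*\|\le\|u-w^*\|+\alpha\|\nabla f(w^*,\xi)\|$.
  By~\ref{it:lip}, $\nabla f(v_\alpha,\xi)$ therefore stays bounded as
  $\alpha\to0$, so $v_\alpha\to u$. Then $\nabla f(v_\alpha,\xi)$ converges, again
  by~\ref{it:lip}, and $u\in\D$ since the graph is closed.

  The iterate $z=w^{k+1}$ is the unique zero of
  $h(v)=v+\alpha_k\nabla f(v,\xi^k)-w^k$. On the ball $\|v-z\|\le\|z\|$, the map
  $h$ has a (random) Lipschitz constant $L$, and for $j\ge L^2$ we have there
  \begin{equation*}
    \big\|v-\tfrac1j h(v)-z\big\|^2
    \le\big(1-\tfrac2j+\tfrac{L^2}{j^2}\big)\|v-z\|^2
    \le\big(1-\tfrac1j\big)\|v-z\|^2 .
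  \end{equation*}
  Hence the points $(I-h/j)^{j^2}(0)$ converge to $z$ as $j\to\infty$. They are
  measurable if $w^k$ is, because $h$ is continuous in $v$ and measurable for fixed
  $v$. The claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:centered}
  Under Assumption~\ref{ass:f}, the vector $b=\E[\nabla f(w^*,\xi)]$ is zero.
\end{lemma}

\begin{proof}
  Let $u=w^*-tb$ with $0<t\le1$, and fix $R>\|w^*\|+\|b\|$. By convexity
  and~\ref{it:lip},
  \begin{equation*}
    0\le F(u)-F(w^*)\le\E\big[\inner{\nabla f(u,\xi)}{u-w^*}\big]
    \le\big(-t+P(R)t^2\big)\|b\|^2 .
  \end{equation*}
  For small $t$ this forces $b=0$.
\end{proof}

The next inequality is the core of the proof. Its right-hand side contains only the
old error, which is independent of the current sample. For $s=0$ it is the known
stability estimate mentioned in the introduction.

\begin{lemma}\label{lem:step}
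  Let Assumption~\ref{ass:f} hold, and write $e^k=w^k-w^*$ and
  $g^k=\nabla f(w^*,\xi^k)$. Almost surely, for all $s$ with
  $0\le s\le2\alpha_k\mu_{\xi^k}$,
  \begin{equation*}
    \|e^{k+1}\|^2\le(1-s)\|e^k\|^2-2\alpha_k\inner{g^k}{e^k}
    +\|\alpha_kg^k+se^k\|^2 .
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $d=e^{k+1}-e^k=-\alpha_k\nabla f(w^{k+1},\xi^k)$. We apply~\ref{it:mono} to
  $w^{k+1}$ and $w^*$, insert $e^{k+1}=e^k+d$, and use
  $\|d\|^2+2\inner{x}{d}\ge-\|x\|^2$:
  \begin{align*}
    \|e^k\|^2-\|e^{k+1}\|^2
    &=\|d\|^2+2\alpha_k\inner{\nabla f(w^{k+1},\xi^k)}{e^{k+1}}\\
    &\ge\|d\|^2+2\alpha_k\inner{g^k}{e^{k+1}}+s\|e^{k+1}\|^2\\
    &=(1+s)\|d\|^2+2\inner{\alpha_kg^k+se^k}{d}
      +2\alpha_k\inner{g^k}{e^k}+s\|e^k\|^2\\
    &\ge-\|\alpha_kg^k+se^k\|^2+2\alpha_k\inner{g^k}{e^k}+s\|e^k\|^2 . \qedhere
  \end{align*}
\end{proof}

\section{Proof of main theorem}\label{sec:proof}

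\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Put $a_k=\E\big[\|e^k\|^2\big]$ and $n=N+k-1$. Since $\nu^2\ge\mu^2$ and
  $\mu\eta>\delta$, we have $N\ge8\mu\eta>1+\delta$, and in particular
  $k\le n\le Nk$. We show by induction that $a_k\le C/n$. For $k=1$, this holds by
  the choice of $C$.

  Suppose that it holds for $k$. Apply Lemma~\ref{lem:step} with
  $s=2\eta\mu_{\xi^k}/n$, which is allowed since $n\ge k$, and bound the last term
  by $2\alpha_k^2\|g^k\|^2+2s^2\|e^k\|^2$. The error $e^k$ is independent of
  $\xi^k$, while $\E[g^k]=0$ by Lemma~\ref{lem:centered} and
  $\E\big[\|g^k\|^2\big]\le\sigma^2$. Taking expectations thus gives
  \begin{equation}\label{eq:recursion}
    a_{k+1}\le\Big(1-\frac{2\mu\eta}{n}+\frac{8\nu^2\eta^2}{n^2}\Big)a_k
    +\frac{2\eta^2\sigma^2}{k^2}.
  \end{equation}
  Here $2\mu\eta=1+2\delta$ and $8\nu^2\eta^2=\delta N\le\delta n$, and the last
  term is at most $2\eta^2\sigma^2N^2/n^2\le\delta C/n^2$. As $n>1+\delta$, we
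  conclude that
  \begin{equation*}
    a_{k+1}\le\Big(1-\frac{1+\delta}{n}\Big)\frac{C}{n}+\frac{\delta C}{n^2}
    =\frac{C(n-1)}{n^2}\le\frac{C}{n+1}. \qedhere
  \end{equation*}
\end{proof}

\begin{remark}
  The proof also covers samples that are strongly convex only in some directions,
  as in~\cite{AD}. Keep the first inequality in~\ref{it:mono}, and replace the
  conditions on $\mu_\xi$ by
  \begin{equation*}
    M_\xi\ge0,\qquad \E\big[\inner{M_\xi u}{u}\big]\ge\mu\|u\|^2,\qquad
    \E\big[\|M_\xi u\|^2\big]\le\nu^2\|u\|^2 \qquad\text{for all } u\in H.
  \end{equation*}
  In Lemma~\ref{lem:step} and its proof, let $s$ be the operator
  $2\eta M_{\xi^k}/n$ and read $s\|x\|^2$ as $\inner{sx}{x}$. This
  yields~\eqref{eq:recursion} again, and hence the theorem with the same constant.
\end{remark}

\section{An example}\label{sec:example}

The threshold $\eta=1/(2\mu)$ is classical for the stochastic gradient method, see
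Chung~\cite{Chung} and Nemirovski et al.~\cite[Section~2.1]{NJLS}. It cannot be
lowered for SPI either. Take $H=\R$ and $f(w,\xi)=\frac{\mu}{2}w^2+\xi w$, where
$\xi=\pm\sigma\neq0$ with equal probabilities. Assumption~\ref{ass:f} holds with
$w^*=0$, and the mean-square errors satisfy
\begin{equation*}
  \Big(1+\frac{\mu\eta}{k}\Big)^2a_{k+1}=a_k+\frac{\eta^2\sigma^2}{k^2}.
\end{equation*}
If $0<\eta\le1/(2\mu)$, the factor on the left is at most
$\frac{(2k+1)^2}{4k^2}\le\frac{2k+1}{2k-1}$. Therefore
\begin{equation*}
  (2k+1)a_{k+1}\ge(2k-1)a_k+\frac{\eta^2\sigma^2}{k},
\end{equation*}
and summing over $k$ shows that $ka_k\to\infty$.

\section{Conclusions}\label{sec:conclusions}

The $1/k$ rate of SPI in Hilbert space follows from the same computation as its
stability, once a suitable fraction of the strong convexity term is kept. The error
estimate uses only monotonicity relative to $w^*$, centered noise at $w^*$, and the
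second moments of $\mu_\xi$ and $\nabla f(w^*,\xi)$. The Lipschitz condition enters
only qualitatively, in Lemmas~\ref{lem:wellposed} and~\ref{lem:centered}. Neither
its polynomial growth nor the higher moments play any role.

\end{document}
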